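# Minimax Subspace Estimation on Unbalanced Random Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the column space of the rank-$r$ connectivity matrix of a random bipartite graph with parts of sizes $n_1\le n_2$, edge probabilities at most $p$, and $r$th singular value at least $\sigma_*$. Zhou, Zhou, Li and Zhang found the minimax rate for the larger part and left the smaller part open. We determine it on their parameter space, without logarithmic factors. For $r\ge2$, the squared operator-norm risk has order $\min\{1,\ n_1p/\sigma_*^2+n_1n_2p^2/\sigma_*^4\}$ when $\sigma_*^2/(n_2p^2)$ exceeds $2/3$ by a fixed margin. Below $2/3$, the column space is not identifiable and the risk has order one. The Frobenius risk has a second sharp threshold at $1/2$. When $n_2p^2\le n_1$, a regularized spectral algorithm attains the optimal rate in polynomial time, even if $\sqrt{n_1n_2}\,p$ is bounded.

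## 1 Introduction

Many bipartite networks have one part much larger than the other. Such a network may reveal the structure of its smaller part while saying almost nothing about its larger part. We consider the model in which the adjacency matrix $A$ has independent entries

$$A_{ij}\sim\mathrm{Bernoulli}(M_{ij}),\qquad (i,j)\in[n_1]\times[n_2],\qquad n_1\le n_2 .$$

Following [14], the connectivity matrix $M$ belongs to

$$\Theta=\{M\in[0,p]^{n_1\times n_2}:\ \operatorname{rank}(M)=r,\ \sigma_r(M)\ge\sigma_*\},$$

where $0<p\le1$ and $\sigma_*>0$. This set is empty unless $r\sigma_*^2\le n_1n_2p^2$. Let $P_M$ be the orthogonal projection onto the column space of $M$. Our goal is to find

$$\mathcal R_{\rm op}=\inf_{\hat P}\sup_{M\in\Theta}\mathbb E\|\hat P-P_M\|^2,\qquad \mathcal R_{\rm F}=\inf_{\hat P}\sup_{M\in\Theta}\mathbb E\|\hat P-P_M\|_{\rm F}^2,$$

where $\hat P=\hat P(A)$ ranges over rank-$r$ orthogonal projections.

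Zhou, Zhou, Li and Zhang [14, Theorem 4] bounded the squared operator-norm loss for both singular spaces by a multiple of $(n_2p/\sigma_*^2)\wedge1$. Their matching lower bound concerns the larger part, and their Section 5.1 asks for the two risks above. For Gaussian noise of variance $p$, Cai and Zhang [4] obtained the rate

$$\varepsilon=\Big(\frac{n_1p}{\sigma_*^2}+\frac{n_1n_2p^2}{\sigma_*^4}\Big)\wedge1 .$$

For unequal variances, diagonal deletion [6, 3, 8] and diagonal imputation [12, 13] approach this rate. On sparse graphs, the resulting guarantees lose logarithmic factors and need further assumptions on $M$.

We show that the answer for random graphs also depends on

$$\beta=\frac{\sigma_*^2}{n_2p^2}.$$

For $r\ge2$, the Gaussian rate holds above $\beta=2/3$, and consistent estimation is impossible below it. Between $1/2$ and $2/3$ the failure adds only a constant to the Frobenius risk. Below $1/2$ it adds a multiple of $r$. For $r=1$ there is no threshold, and the second term of $\varepsilon$ is absent.

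We use the following notation. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$, the Euclidean norm is $|\cdot|$, and $B^+$ is the pseudoinverse. We write $\operatorname{diag}(B)$ for the diagonal part of a square matrix and $\operatorname{off}(B)=B-\operatorname{diag}(B)$. For a vector $a$, $\operatorname{diag}(a)$ is the corresponding diagonal matrix. Constants $c,C$ and those in $\lesssim$ are absolute unless stated otherwise. Throughout, $d=\sqrt{n_1n_2}\,p$.

Section 2 introduces a regularization of the Gram matrix and states its concentration. Section 3 gives the estimators and lower bounds, which combine into our main result, Corollary 1. Section 4 lists what remains open. All proofs are in the appendices.

## 2 Regularization of the Gram Matrix

Write $E=A-M$ and $H=\operatorname{off}(EE^\top)$. The natural size of $\|H\|$ is $d$, but in a very sparse graph a few atypical vertices make it larger. For the adjacency matrix, the remedy is to truncate degrees [7]. For the Gram matrix we control paths of length two.

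**Algorithm 1** (Row regularization)

1. **Input:** $A$ and $p$.
2. Put $k_{ij}=\sum_{l\ne i}A_{lj}$ and $\phi(k)=k\,(1+d\,\mathbb 1\{k\ge8d\})$.
3. Compute the scores $z_i=\sum_j(A_{ij}+p)\,(\phi(k_{ij})+n_1p)$.
4. Let $\mathcal I=\{i:z_i\le7d^2\}$, and let $\Pi$ be the coordinate projection onto $\mathcal I$.
5. **Output:** $G_0=\operatorname{off}(\Pi AA^\top\Pi)$.

**Theorem 1.** *Let $M\in[0,p]^{n_1\times n_2}$ and $d\ge1$. Then*

$$\max_i\mathbb P(i\notin\mathcal I)\lesssim\frac{1+n_1p}{d^2},\qquad \mathbb E\|\Pi H\Pi\|^2\lesssim d^2 .$$

*If $d\ge n_1$, then also $\mathbb E\|H\|^2\lesssim d^2$.*

**Remark 1.** There is no restriction on $n_2/n_1$ or on the rank. The proof passes through a non-backtracking matrix and an Ihara–Bass identity, a method used in [1, 5]. Our non-backtracking matrix is a relative of the wedge operator of [10]. The identity weights each column by a function of its degree, and we cancel these weights by deleting columns at random within the proof.

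## 3 Column Space Estimation

### 3.1 Diagonal Imputation and Upper Bound

We fill in the diagonal of $G_0$ by the HeteroPCA iteration of Zhang, Cai and Wu [12].

**Algorithm 2** (Column space estimation)

1. **Input:** $A$, $p$ and $r$.
2. Obtain $G_0$ from Algorithm 1, and set $T=\lceil\log_2n_2\rceil$.
3. For $t=0,\dots,T$, let $\hat P_t$ project onto eigenvectors for the $r$ algebraically largest eigenvalues of $G_t$. Set $G_{t+1}=G_0+\operatorname{diag}(\hat P_tG_t\hat P_t)$.
4. **Output:** $\hat P=\hat P_T$.

**Theorem 2.** *Let $M\in\Theta$ and $C_0=140^2$.*

*(a) If $\beta\ge C_0$ or $n_2p^2\le n_1$, then Algorithm 2 satisfies*

$$\mathbb E\|\hat P-P_M\|^2\lesssim\varepsilon,\qquad \mathbb E\|\hat P-P_M\|_{\rm F}^2\lesssim r\varepsilon .$$

*(b) If $r=1$, the projection onto a line containing the vector of row degrees satisfies $\mathbb E\|\hat P-P_M\|^2\le(n_1p/\sigma_*^2)\wedge1$.*

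### 3.2 Moment Matching

It remains to treat bounded $\beta$ when $n_2p^2>n_1$. Here we use the row degrees together with the off-diagonal Gram matrix. Put $v=\mathbf 1_{n_2}/\sqrt{n_2}$, and let a bar denote division by $\sqrt{n_2}\,p$.

**Algorithm 3** (Moment matching)

1. **Input:** $A$, $p$, $r$ and $\sigma_*$.
2. Over $M'\in\Theta$ and $n_1\times n_2$ matrices $B'$ of rank at most $r$, minimize
$$\max\big\{\|B'-\bar M'\|,\ |(B'-\bar A)v|,\ \|\operatorname{off}(B'B'^\top-\bar A\bar A^\top)\|\big\}.$$
3. **Output:** $\hat P=P_{M'}$ for a minimizer, which exists by compactness.

**Theorem 3.** *Let $\delta>0$, $M\in\Theta$ and $\beta\le C_0$. Algorithm 3 satisfies*

$$\mathbb E\|\hat P-P_M\|^2\le C_\delta\,\varepsilon\qquad\text{if }\beta\ge\tfrac23+\delta,$$

$$\mathbb E\|\hat P-P_M\|_{\rm F}^2\le C_\delta(1+r\varepsilon)\qquad\text{if }\beta\ge\tfrac12+\delta .$$

**Proof Sketch of Theorem 3.** The leverages of a subspace are the diagonal entries of its projection. A missing diagonal is identifiable when all leverages are below $1/2$, by a diagonal dominance argument of Saunderson et al. [9]. The direct bound on the leverages in $\Theta$ is $1/\beta$, so this criterion covers $\beta>2$. The row degrees let us remove one direction, after which the leverages are at most about $1/(4\beta)$. For $\beta>2/3$, a trace inequality confines the remaining ambiguity to three rows. Any three rows of $\bar M$ have second singular value at most $\sqrt{2/3}$, which excludes that case too.

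### 3.3 Minimax Lower Bound

**Theorem 4.** *There is an absolute $c_0>0$ such that the following statements hold whenever $r\le c_0n_1$ and $r\sigma_*^2\le c_0n_1n_2p^2$.*

*(a) If $r=1$, then $\mathcal R_{\rm op}\gtrsim(n_1p/\sigma_*^2)\wedge1$. If $r\ge2$, then*

$$\mathcal R_{\rm op}\gtrsim\varepsilon,\qquad \mathcal R_{\rm F}\gtrsim r(\varepsilon\wedge\gamma),\qquad\text{where }\ \gamma=\frac{n_1n_2p^2}{r\sigma_*^2\,(r\wedge\log n_2)}.$$

*For each $\delta\in(0,1/12)$ there is also $c_\delta>0$ such that, for $2\le r\le c_\delta n_1$:*

*(b) If $\beta\le\frac23-\delta$, then $\mathcal R_{\rm op}\ge c_\delta$.*

*(c) If $\beta\le\frac12-\delta$, then $\mathcal R_{\rm F}\ge c_\delta r$.*

Since $\mathcal R_{\rm op}\le1$ and $\mathcal R_{\rm op}\le\mathcal R_{\rm F}\le2r\mathcal R_{\rm op}$, Theorems 2–4 give our main result.

**Corollary 1.** *Fix $\delta\in(0,1/12)$. Let $2\le r\le(c_0\wedge c_\delta)n_1$ and $r\sigma_*^2\le c_0n_1n_2p^2$. Up to constants depending only on $\delta$, the minimax risks are as follows.*

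| Range of $\beta=\sigma_*^2/(n_2p^2)$ | $\mathcal R_{\rm op}$ | $\mathcal R_{\rm F}$ |
|---|---|---|
| $\beta\ge\frac23+\delta$ | $\varepsilon$ | $r\varepsilon$ |
| $\frac12+\delta\le\beta\le\frac23-\delta$ | $1$ | $1+r\varepsilon$ |
| $\beta\le\frac12-\delta$ | $1$ | $r$ |

*The Frobenius lower bounds in the first two rows assume in addition that $\varepsilon\lesssim\gamma$. For $r=1$, under the assumptions of Theorem 4, both risks have order $(n_1p/\sigma_*^2)\wedge1$.*

**Remark 2.** The condition $\varepsilon\lesssim\gamma$ holds if $r$ is bounded or if $\varepsilon\le1/\log n_2$. Since $\varepsilon\sigma_*^2\le2d$, it also holds if $r\log n_2\le d$.

**Remark 3.** The thresholds are visible when $n_2p^2\gg n_1$. As $\beta$ crosses $2/3$, the operator-norm risk then drops from order one to order $n_1/(n_2p^2)$.

### 3.4 Comparison with Previous Bounds

The bound of [14] is informative when $\sigma_*^2\gtrsim n_2p$. In that range $\varepsilon$ is smaller by a factor of order $n_2/n_1$. Above the threshold, we obtain consistency under the weaker condition $\sigma_*^2\gg d$.

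The closest general upper bound we know is that of Zhou and Chen [13, Theorem 1]. For Bernoulli entries with variances of order $p$, it gives squared error of order

$$\frac{n_1p\log n_2}{\sigma_*^2}+\frac{d^2\log^2n_2}{\sigma_*^4}.$$

It requires $d\gtrsim\log n_2$, $\sigma_*^2\gtrsim r^2d\log n_2$, and an incoherence parameter at most $cn_1/r^3$. Theorem 2 has no logarithms and no restrictions on the rank or on $d$.

Stephan and Zhu [10] reach bounded $d$ in the related problem of long matrix completion. They compute eigenvector overlaps for delocalized singular vectors and rank $n_1^{o(1)}$. Neither paper determines the minimax risk over $\Theta$ or its thresholds.

## 4 Discussion

Three questions remain. First, we do not know how to run Algorithm 3 in polynomial time, although it is needed only when $1/2<\beta<C_0$ and $n_2p^2>n_1$. Second, our constants deteriorate as $\beta$ approaches $1/2$ or $2/3$, so the critical windows are not described. Third, when $\gamma\ll\varepsilon$, our Frobenius bounds can differ by a factor of at most $r\wedge\log n_2$.

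## 5 Conclusion

We have found the minimax rate for the singular space of the smaller part of a random bipartite graph. For rank at least two, sparsity causes no logarithmic loss relative to the Gaussian model. The unobservable diagonal of $MM^\top$, however, creates sharp thresholds at $\sigma_*^2=\frac23n_2p^2$ and $\sigma_*^2=\frac12n_2p^2$.

## A Proof of Theorem 1

In the appendices we write $n=n_1$, $m=n_2$, $\lambda=\sigma_*^2$ and $D=mp^2$. Thus $d^2=nD$ and $np\le d\le mp$.

**Lemma 1.** *If $F\in\mathbb R^{m\times k}$ is deterministic with rows $F_j$ and $k\le n$, then*

$$\mathbb E\|EF\|^2\lesssim np\|F\|^2+\log^2(2n)\max_j|F_j|^2 .$$

*Proof.* Let $X$ be a sum of independent centered symmetric $N\times N$ matrices of norm at most $b$. Put $s^2=\|\mathbb EX^2\|$, and let $u^2$ be the norm of the covariance matrix of the entries of $X$. By [2, Section 2.3.2], with probability at least $1-2Ne^{-t}$,

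$$\|X\|\le2s+C\big(\sqrt{us}\,\log^{3/4}N+u\sqrt t+b^{1/3}s^{2/3}t^{2/3}+bt\big).$$

Young's inequality and integration give $\mathbb E\|X\|^2\lesssim s^2+u^2\log^3N+b^2\log^2N$.

Apply this to the symmetric dilation of $EF=\sum_{i,j}E_{ij}e_iF_j^\top$. The rows of $EF$ are independent with covariance at most $pF^\top F$. Hence $N\le2n$, $s^2\le np\|F\|^2$, $u^2\le2p\|F\|^2$ and $b\le\max_j|F_j|$. ∎

For $Y\in\{0,\pm1\}^{n\times m}$, call the positions of the nonzero entries *edges*. Define two matrices indexed by edges. Let $S_{ef}=Y_eY_f$ if $e\ne f$ share a column, and $R_{ef}=1$ if $e\ne f$ share a row. All other entries are zero.

**Lemma 2.** *Let $n\ge2$, $d\ge1$ and $\ell=\lceil\log n\rceil$. Suppose that, given its support, $Y$ has independent uniform signs. Suppose also that any $u$ prescribed entries are all nonzero with probability at most $(2p)^u$. Then*

$$\mathbb E\|(SR)^{\ell-1}S\|_{\rm F}^2\le(Cd)^{2\ell}.$$

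*Proof.* The squared norm is a sum over pairs of non-backtracking walks of length $2\ell$ in $K_{n,m}$. The two walks start and end at row vertices and have the same first and last edges. Each term is the product of the entries of $Y$ along both walks. Its expectation vanishes unless every edge is used an even number of times.

Consider a contributing pair. Its union is a connected graph with $v_1$ row vertices, $v_2$ column vertices, $u\le2\ell$ edges and excess $g=u-v_1-v_2+1\ge0$. Only the two endpoints can be leaves, so $v_2\le u/2$. The sum of $\deg-2$ over the vertices is $2g-2$, so all degrees are at most $2g+2$.

Identify pairs that differ by relabeling rows and columns. Each class contributes at most

$$n^{v_1}m^{v_2}(2p)^u\le n^{u+1-g}(m/n)^{u/2}(2p)^u\le n^{1-g}(2d)^{2\ell}.$$

To count classes, follow the first walk and then the reverse of the second. Each of the $4\ell$ steps reaches a new vertex, takes a new edge to an old vertex, or takes one of at most $2g+2$ old edges. Exactly $g$ steps are of the second kind, and each has at most $3\ell$ possible targets. The expectation is therefore at most

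$$n(2d)^{2\ell}\sum_{g=0}^{2\ell}(2g+4)^{4\ell}(3\ell/n)^g .$$

For large $n$ we have $3\ell/n\le e^{-\ell/2}$. Since $(2g+4)e^{-g/8}\le16$, each summand is then at most $16^{4\ell}$. For the remaining $n$, the sum is bounded by a constant. Finally, $n(2\ell+1)\le C^\ell$. ∎

We now prove the theorem.

**The scores.** Put $a=np\le d$. The variable $k_{ij}$ is stochastically dominated by $\xi\sim\mathrm{Bin}(n,p)$. Differentiating the moment generating function twice gives

$$\mathbb E\xi^2e^\xi\le(ea+e^2a^2)e^{(e-1)a}\le11ade^{2d}.$$

Hence $d^2\,\mathbb E[\xi^2\mathbb 1\{\xi\ge8d\}]\le11ad^3e^{-6d}\le a$. It follows that $\mathbb E\phi(k_{ij})\le2a$ and $\mathbb E\phi(k_{ij})^2\lesssim a+a^2$.

The summands of $z_i$ are independent, and $A_{ij}$ is independent of $k_{ij}$. Thus $\mathbb Ez_i\le6d^2$ and $\operatorname{Var}z_i\lesssim d^2(1+a)$. Chebyshev's inequality proves the first claim.

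**Case 1: $d\ge n$.** For a unit vector $x$, the function $|E^\top x|$ is convex and 1-Lipschitz in $E$, with mean at most $\sqrt{mp}$. By Talagrand's inequality [11, Theorem 5.2.16], its deviations are subgaussian with an absolute constant. A $1/2$-net of size at most $5^n$ gives $\mathbb E\|E\|^2\lesssim mp+n\lesssim mp$.

The matrix $H$ is the average of $4\Gamma EE^\top(I-\Gamma)$ over all coordinate projections $\Gamma$. For fixed $\Gamma$, the matrices $\Gamma E$ and $(I-\Gamma)E$ are independent. With $E'$ an independent copy of $E$, Lemma 1 therefore gives

$$\mathbb E\|H\|^2\le16\,\mathbb E\|EE'^\top\|^2\lesssim np\cdot mp+n\log^2(2n)\lesssim d^2 .$$

**Case 2: $1\le d<n$.** Let $A'$ be an independent copy of $A$, with counts $k'_{ij}$, and put $X=A-A'$. Let $X_j$ be its $j$th column and $k_j$ the number of nonzero entries of $X_j$. Define

$$H_j=\operatorname{off}(X_jX_j^\top),\qquad W_j=(k_j-1)\operatorname{diag}(X_jX_j^\top),\qquad W=\sum_jW_j .$$

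Write $\mathbb E'$ for expectation given $A$. Then $H=\mathbb E'\sum_jH_j$, and $\pm H_j\preceq W_j$ by diagonal dominance. Moreover,

$$W_{ii}\le w_i:=\sum_j(A_{ij}+A'_{ij})(k_{ij}+k'_{ij}),\qquad \mathbb E'w_i\le z_i .$$

The mean and variance calculation used for the scores shows that $w=\sum_iw_i$ satisfies $\mathbb Ew^2\lesssim n^2d^4\le n^6$.

Call column $j$ *heavy* if $k_j\ge17d$, and *light* if $2\le k_j<17d$. All other columns have $H_j=0$. For $x,y\ge0$ we have $(x+y)\mathbb 1\{x+y\ge16d\}\le2(\phi(x)+\phi(y))/d$. Therefore

$$\mathbb E'\sum_{j\text{ heavy}}(W_j)_{ii}\le4z_i/d. \tag{1}$$

For the light columns, fix $s=\pm1/(C_1d)$, where $C_1\ge68$ is chosen below. For $|t|\le|s|$ put

$$c_j(t)=\frac1{(1-t)(1+t(k_j-1))}\in[\tfrac12,2].$$

Given $A$ and $A'$, draw independent $\theta_j\sim\mathrm{Bernoulli}(1/(2c_j(s)))$ for light columns, and set $\theta_j=0$ otherwise. The matrix $Y$ with columns $\theta_jX_j$ satisfies the assumptions of Lemma 2.

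Every nonzero column of $Y$ has at least two edges, so its row degrees are at most $w$. Thus $\|R\|\le w$. By Lemma 2 and Cauchy–Schwarz, the spectral radius $\rho$ of $SR$ satisfies

$$\mathbb E\rho^\ell\le\mathbb E\big[\|(SR)^{\ell-1}S\|_{\rm F}\,w\big]\le(C'd)^\ell,$$

where $C'$ does not depend on $C_1$. Take $C_1\ge e^6C'$. By Markov's inequality, the event $\mathcal B=\{\rho\ge C_1d\}$ has probability at most $n^{-6}$.

Let $J$ be the incidence matrix between edges and rows, so that $R=JJ^\top-I$. The matrix $S$ is block diagonal. Its block $S_j$ for a retained column has eigenvalues $k_j-1$ and $-1$. Checking both eigenvalues gives

$$(I+tS_j)^{-1}S_j=c_j(t)\big(S_j-t(k_j-1)I\big).$$

Since $I-tSR=I+tS-tSJJ^\top$, Sylvester's determinant identity yields

$$\det(I-tSR)=\det(I+tS)\det L(t),\qquad L(t)=I-\sum_j\theta_jc_j(t)\,(tH_j-t^2W_j).$$

Outside $\mathcal B$, the symmetric matrix $L(t)$ is nonsingular for $|t|\le|s|$. As $L(0)=I$, we conclude that $L(s)\succ0$. On $\mathcal B$ we use $\pm H_j\preceq W_j$. In both cases,

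$$\operatorname{sgn}(s)\sum_j\theta_jc_j(s)H_j\preceq C_1d\,I+2|s|W+2W\mathbb 1_{\mathcal B}.$$

Averaging over $\theta$ turns the left side into $\frac12\operatorname{sgn}(s)\sum_{j\text{ light}}H_j$. Apply $\mathbb E'$, restrict to $\mathcal I$, and add the heavy columns using (1). This gives

$$\operatorname{sgn}(s)\,\Pi H\Pi\preceq(Cd+4\Psi)I,\qquad \Psi=\max_{i\in\mathcal I}\mathbb E'[w_i\mathbb 1_{\mathcal B}],$$

with $\Psi=0$ if $\mathcal I$ is empty. We have $\Psi\le7d^2$ and $\mathbb E\Psi\le(\mathbb Ew^2\,\mathbb P(\mathcal B))^{1/2}\lesssim1$. Hence $\mathbb E\Psi^2\lesssim d^2$. Using both signs of $s$ completes the proof. ∎

## B Proof of Theorem 2

Projections $P,P'$ of equal rank satisfy $\|P-P'\|=\|(I-P')P\|$ and $\|P-P'\|_{\rm F}=\sqrt2\,\|(I-P')P\|_{\rm F}$. In particular, rank-$r$ matrices $B,B'$ satisfy

$$\|P_B-P_{B'}\|\le\|B-B'\|/\sigma_r(B). \tag{2}$$

**Part (a).** The Frobenius bound follows from the operator-norm bound. If $D\le n$ and $\beta<C_0$, then $d^2/\lambda^2=n/(\beta^2D)\ge C_0^{-2}$ and the claim is trivial. It is also trivial if $\lambda\le d$. We may thus assume $\lambda\ge C_0D$ and $d<\lambda\le d^2$, which forces $d>1$.

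Let $V\in\mathbb R^{m\times r}$ hold the right singular vectors of $M$. Each column of $M$ has squared norm at most $np^2$, so each row of $V$ has squared norm at most $np^2/\lambda\le p$. Lemma 1 gives $\mathbb E\|EV\|^2\lesssim np$.

As in [13], we absorb the noise along $V$ into the signal. Put $B=\Pi AV$, $G=BB^\top$ and $N=\operatorname{off}(G_0-G)$. Then

$$\|B-MV\|\le\zeta:=\|EV\|+\sqrt{D\,|\mathcal I^c|}.$$

Since $A(I-VV^\top)=E(I-VV^\top)$, we also have $\|N\|\le\|\Pi H\Pi\|+\zeta^2$. Theorem 1 gives $\mathbb E\zeta^2\lesssim1+np$. Using $1/\lambda\le d^2/\lambda^2$, we obtain

$$\mathbb E\big[\zeta^2/\lambda+\|\Pi H\Pi\|^2/\lambda^2\big]\lesssim\varepsilon. \tag{3}$$

Let $c=1/140$. By (3), outside an event of probability $O(\varepsilon)$ we have $\zeta\le c\sqrt\lambda$ and $\|\Pi H\Pi\|\le c\lambda$. Assume these bounds from now on. They imply

$$\sigma_r(G)\ge\lambda/2,\qquad \|N\|\le2c\lambda,\qquad G_{ii}\le(\sqrt D+\zeta)^2\le4c^2\lambda,\qquad |P_Be_i|\le3c .$$

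Write $Z_t=G_t-G$, $x_t=\|Z_t\|$ and $\hat Q_t=I-\hat P_t$. Weyl's inequality gives $\|\hat Q_tG_t\|\le x_t$. Hence

$$\|\hat Q_tG\|\le2x_t,\qquad \|\hat P_t-P_B\|\le4x_t/\lambda,\qquad \|\hat Q_tG\hat Q_t\|\le8x_t^2/\lambda .$$

Now use the identity

$$\hat P_tG_t\hat P_t-G=\hat P_tZ_t+\hat Q_tZ_t\hat P_t-\hat Q_tG\hat Q_t .$$

Its $i$th diagonal entry is at most $2x_t|\hat P_te_i|+8x_t^2/\lambda$ in absolute value. Since $|\hat P_te_i|\le3c+4x_t/\lambda$, we get

$$x_{t+1}\le\|N\|+x_t(6c+16x_t/\lambda).$$

We have $x_0\le\|N\|+(\sqrt D+\zeta)^2\le4c\lambda$. By induction, $x_t\le4c\lambda$ and $x_{t+1}\le\|N\|+x_t/2$. Because $2^{-T}D\le1\le d$, it follows that $x_T\lesssim\|\Pi H\Pi\|+\zeta^2+d$. Together with (2), this gives

$$\|\hat P_T-P_M\|\lesssim(\|\Pi H\Pi\|+d)/\lambda+\zeta/\sqrt\lambda .$$

The claim follows from (3).

**Part (b).** Write $M=xy^\top$ with $x,y\ge0$. The sine of the angle between $M\mathbf 1$ and any line containing $A\mathbf 1$ is at most $|E\mathbf 1|/|M\mathbf 1|$. Using $|y|^2\le|y|_1|y|_\infty$,

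$$\frac{\mathbb E|E\mathbf 1|^2}{|M\mathbf 1|^2}\le\frac{|x|_1}{|x|^2|y|_1}\le\frac{|x|_1|y|_\infty}{|x|^2|y|^2}\le\frac{np}\lambda.\qquad∎$$

## C Proof of Theorem 3

The main step is deterministic.

**Lemma 3.** *Let $M,M'\in\Theta$, and let $B,B'$ have rank at most $r$. Suppose that*

$$\|B-\bar M\|,\quad\|B'-\bar M'\|,\quad|(B-B')v|,\quad\|\operatorname{off}(BB^\top-B'B'^\top)\|$$

*are all at most $\eta$.*

*(a) If $\beta\ge\frac12+\delta$, then $\|P_M-P_{M'}\|_{\rm F}\le C_\delta(1+\eta\sqrt r)$.*

*(b) If $\beta\ge\frac23+\delta$, then $\|P_M-P_{M'}\|\le C_\delta\eta$.*

*Proof.* Constants in this proof depend on $\delta$. We may assume that $\eta$ is below a small constant, so that $B$ and $B'$ have rank $r$. By appending zero rows, we may also assume $n\ge4$. By (2), it suffices to compare $P=P_B$ with $P'=P_{B'}$.

Put $Q=I-P$, $Q'=I-P'$ and $G=BB^\top$. Write $G-B'B'^\top=\Delta+N$, where $\Delta$ is diagonal and $\|N\|\le\eta$. Rows of $\bar M$ and $\bar M'$ have norm at most one, so $\|\Delta\|\le2$. Order the coordinates so that the entries of $\Delta$ satisfy $|\Delta_1|\ge|\Delta_2|\ge\cdots$. Since $Q'B'=0$,

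$$Q'G=Q'(\Delta+N),\qquad Q'P=Q'(\Delta+N)G^+,\qquad \|G^+\|\le C. \tag{4}$$

**Step 1: removing one direction.** Let $y=(B^+)^\top v$, which lies in the range of $P$. Then $Gy=Bv$, so $|Q'Gy|=|Q'(B-B')v|\le\eta$.

Fix a small constant $\kappa>0$. Set $P_0=P$ if $|y|\le\kappa$, and $P_0=P-yy^\top/|y|^2$ otherwise. With $Q_0=I-P_0$, both cases give $|P_0y|\le\kappa$ and $\|Q'GQ_0\|\le\eta/\kappa$. Hence

$$\|Q'\Delta Q_0\|\le C\eta. \tag{5}$$

The entries of $\bar M$ lie in $[0,m^{-1/2}]$. Thus the rows of $\bar M(I-vv^\top)$ have norm at most $1/2$, and the entries of $\bar Mv$ lie in $[0,1]$. From

$$P_0e_i=P_0(B^+)^\top(I-vv^\top)B^\top e_i+(Bv)_i\,P_0y$$

we obtain

$$|P_0e_i|\le\frac{1/2+\eta}{\sqrt\beta-\eta}+\kappa(1+\eta).$$

For small $\kappa$ and $\eta$, it follows that $(P_0)_{ii}\le h$ for a constant $h$. We can take $h<1/2$ in case (a) and $h<3/8$ in case (b). Define $P_0'$ and $Q_0'$ from $B'$ in the same way.

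**Step 2: a summable approximation of $\Delta$.** Let $K$ be the entrywise product of $Q_0'$ and $Q_0$. For a vector $a$, the diagonal of $Q_0'\operatorname{diag}(a)Q_0$ is $Ka$. Put $q=(Q_0)_{ii}$ and $q'=(Q_0')_{ii}$. Cauchy–Schwarz gives

$$K_{ii}-\sum_{l\ne i}|K_{il}|\ge qq'-\sqrt{q(1-q)q'(1-q')}\ge(1-h)(1-2h).$$

As $K$ is symmetric, $K^{-1}$ has bounded norm on both $\ell_\infty$ and $\ell_1$.

Let $\Delta^-=\Delta-\Delta_1e_1e_1^\top$. The matrix $F=Q_0'\Delta^-Q_0-Q'\Delta Q_0$ has rank at most two. By (5), its norm is at most $|\Delta_2|+C\eta$, so its diagonal has $\ell_1$ norm at most twice this amount. Let $a$ be $K^{-1}$ applied to that diagonal, and set $\tilde\Delta=\Delta_1e_1e_1^\top+\operatorname{diag}(a)$. The diagonal of $\Delta-\tilde\Delta$ is $K^{-1}$ applied to the diagonal of $Q'\Delta Q_0$. Therefore

$$|a|_1\le C(|\Delta_2|+\eta),\qquad \|\Delta-\tilde\Delta\|\le C\eta. \tag{6}$$

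In particular $\|\tilde\Delta\|_{\rm F}\le C$. Since $G^+$ has rank $r$, (4) gives $\|Q'P\|_{\rm F}\le C(1+\eta\sqrt r)$. This proves (a).

From now on assume $\beta\ge2/3+\delta$, and put $\zeta=\eta+|\Delta_4|$.

**Step 3: the first three coordinates.** Let $\Pi_k$ project onto the first $k$ coordinates. A point of $[0,1]^3$ has squared distance at most $2/3$ from the line spanned by $(1,1,1)$, as one checks at the vertices. Summing over columns gives $\sigma_2(\Pi_3\bar M)^2\le2/3$. Hence

$$\sigma_2(\Pi_3P)\le\frac{\sqrt{2/3}+\eta}{\sqrt\beta-\eta}\le1-c .$$

It follows that $\sigma_2(\Pi_3Q_0)\ge\sigma_2(\Pi_3Q)\ge c$. Likewise $\sigma_2(Q'\Pi_3)\ge c$.

There are thus two planes $L_1,L_2$ in the range of $\Pi_3$ with the following properties. Every $x\in L_1$ equals $\Pi_3Q_0u$ for some $u$ with $|u|\le|x|/c$. Every $x\in L_2$ satisfies $|Q'x|\ge c|x|$. If $\Delta_3\ne0$, the planes $\Delta L_1$ and $L_2$ share a nonzero vector. Together with (5), this yields

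$$c^2|\Delta_3|\le\|Q'\Delta\Pi_3Q_0\|\le C\zeta .$$

Consequently $\|Q'\Delta\Pi_2Q_0\|\le C\zeta$. Since $\Pi_2Q_0\Pi_2\succeq(1-2h)\Pi_2$, we get $\|Q'\Delta\Pi_2\|\le C\zeta$. The plane $L_2$ meets the range of $\Pi_2$ nontrivially, so $\|Q'\Delta\Pi_2\|\ge c|\Delta_2|$. We have shown that

$$\|Q'\Delta\|\le C\zeta,\qquad |\Delta_2|\le C\zeta. \tag{7}$$

**Step 4: the fourth coordinate.** Put $X=Q'\tilde\Delta Q_0$. By (5) and (6), $\|X\|\le C\eta$. Also $X$ differs from $Q'\operatorname{diag}(a)Q_0$ by a matrix of rank at most one, so $\sum_{k\ge2}\sigma_k(X)\le|a|_1\le C\zeta$. Hence

$$\|X\|_{\rm F}^2\le C\eta\zeta .$$

For $\tau>0$, let $f(x)=x/(x+\tau^2)$. This function is concave and operator monotone on $[0,\infty)$. Put $Y=\tilde\Delta Q_0\tilde\Delta$ and $W=f(\tilde\Delta^2)$, so that $W$ is diagonal and $0\preceq W\preceq I$. Jensen's inequality, applied in an eigenbasis of $Q_0\tilde\Delta^2Q_0$ on the range of $Q_0$, gives

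$$\operatorname{tr}f(Y)=\operatorname{tr}f(Q_0\tilde\Delta^2Q_0)\ge\operatorname{tr}(Q_0W)\ge(1-h)\operatorname{tr}W .$$

On the other hand, $f(Y)\preceq W$ and $f(Y)\preceq Y/\tau^2$. Since $P'-P_0'$ is a projection of rank at most one,

$$\operatorname{tr}f(Y)\le\operatorname{tr}(P'W)+\operatorname{tr}(Q'Y)/\tau^2\le h\operatorname{tr}W+1+\|X\|_{\rm F}^2/\tau^2 .$$

Therefore $(1-2h)\operatorname{tr}W-1\le C\eta\zeta/\tau^2$.

Let $t$ be the fourth largest absolute diagonal entry of $\tilde\Delta$. If $t>0$, take $\tau=c't$, so that $\operatorname{tr}W\ge4/(1+c'^2)$. Since $h<3/8$, we have $4(1-2h)>1$. A small constant $c'$ thus gives $t^2\le C\eta\zeta$.

By (6), $\zeta\le t+C\eta\le C\sqrt{\eta\zeta}+C\eta$, so $\zeta\le C\eta$. Now (4) and (7) prove (b). ∎

We now prove the theorem. If $D\le n$, then $\varepsilon\ge C_0^{-2}$ and both claims are trivial. Otherwise $d>n$ and $\varepsilon\gtrsim n/D$.

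With $V$ as in Appendix B, the objective of Algorithm 3 at the pair $(M,\bar AVV^\top)$ is at most

$$\eta_0=\frac{\|EV\|+|E(I-VV^\top)v|}{\sqrt D}+\frac{\|H\|+\|EV\|^2}{D}.$$

Lemma 1 gives $\mathbb E\|EV\|^2\lesssim n$, and Theorem 1 gives $\mathbb E\|H\|^2\lesssim nD$. Also $\mathbb E|E(I-VV^\top)v|^2\le np$. Thus $\mathbb E[\eta_0^2\wedge1]\lesssim n/D\lesssim\varepsilon$.

The minimizer has objective at most $\eta_0$, so Lemma 3 applies with $\eta=2\eta_0$. Use it when $\eta_0\le1$, and use the trivial bounds on the losses otherwise. ∎

## D Proof of Theorem 4

We use two standard facts. First, for $a,b\in[p/4,3p/4]$,

$$\mathrm{KL}(\mathrm{Bernoulli}(a)\,\|\,\mathrm{Bernoulli}(b))\le\frac{(a-b)^2}{b(1-b)}\le\frac{16(a-b)^2}{p}. \tag{8}$$

Second, for $k\le N$, the singular values of an $N\times k$ matrix of independent uniform signs lie within $C(\sqrt k+t)$ of $\sqrt N$ with probability at least $1-2e^{-t^2}$ [11, Theorem 4.6.1]. This remains true if the first column is replaced by $\mathbf 1$, because changing the signs of rows preserves singular values.

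Each prior below comes with an event $\Omega$, determined by the prior variables, on which $M\in\Theta$. The minimax risk is at least the infimum over estimators of the expected loss restricted to $\Omega$.

### Part (a)

**The prior.** First let $r\ge2$. Put $k=r-1$ and $b=\lfloor n/(4k)\rfloor\ge n/(8k)$. Call the first $2bk$ rows *anchors* and the other $n'\ge n/2$ rows *free*. Choose $J\in\{0,\pm1\}^{2bk\times k}$ with one nonzero entry in each row and $b$ entries of each sign in each column.

Take $(q,\alpha)=(1,\varepsilon)$ for the operator norm, and $(q,\alpha)=(k,\varepsilon\wedge\gamma)$ for the Frobenius norm. For a small constant $c_1$, set

$$\kappa^2=\frac{2\lambda}{bm},\qquad \tau^2=\frac{c_1\alpha\lambda}{nm}.$$

Then $\kappa\le p/4$ if $c_0\le1/256$, and $\tau^2\le c_1p^2$. Let $X\in\{\pm1\}^{n'\times q}$ and $Z\in\{\pm1\}^{m\times k}$ have independent uniform entries. Define

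$$M=\frac p2\mathbf 1\mathbf 1^\top+\begin{pmatrix}\kappa J\\ \tau(X,0)\end{pmatrix}Z^\top, \tag{9}$$

and clip its entries to $[p/4,3p/4]$.

If $q=1$ or $r\le\log m$, then $\tau q\le p/4$ and no clipping occurs. Otherwise $\tau^2k\log m\le c_1p^2$. By Hoeffding's inequality, for every fixed $X$, a given entry is then clipped with probability at most $m^{-3}$.

Let $\Omega$ be the event that nothing is clipped, $\sigma_r(\mathbf 1,Z)\ge\sqrt m/2$ and $\|X\|\le C\sqrt n$. For small $c_0$, it has probability at least $7/8$. On $\Omega$, (9) factors as $M=F(\mathbf 1,Z)^\top$. The anchor part of $F$ has orthogonal columns of squared norm at least $2b\kappa^2$. Hence $\sigma_r(M)^2\ge2b\kappa^2m/4=\lambda$, and $M\in\Theta$.

**Information about one sign.** Given $X$, the columns of $A$ are i.i.d. Let $Y$ be one column and $z$ the corresponding row of $Z$. For a free row $i$, let $Y^{-i}$ omit entry $i$, and put $u_l=\mathbb E[z_l\mid Y^{-i}]$.

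Flipping $X_{il}$ leaves the law of $(z,Y^{-i})$ unchanged. It changes $\mathbb P(Y_i=1\mid Y^{-i})$ by at most $2\tau|u_l|+4\tau\,\mathbb P(\mathcal C\mid Y^{-i})$. Here $\mathcal C$ is the event that entry $i$ is clipped for either value of $X_{il}$. By (8), the divergence between the two laws of $A$ satisfies

$$\mathrm{KL}_{il}\lesssim\frac{m\tau^2}p\big(\mathbb Eu_l^2+m^{-3}\big).$$

Write $\mathsf I$ for mutual information. Pinsker's inequality and the independence of the $z_l$ give

$$\sum_{l\le q}\mathbb Eu_l^2\le2\,\mathsf I(z_1,\dots,z_q;Y^{-i})\lesssim\frac{2bq\kappa^2+nq\tau^2}{p}\lesssim\frac{q\lambda}{mp}.$$

For the middle inequality, discard the anchors attached to indices $l>q$, which are independent of the other variables involved. Then use (8) to compare the conditional law of the remaining entries with a product of $\mathrm{Bernoulli}(p/2)$ laws.

We also have $|u_l|\le1$ and $m\tau^2/p\le c_1(1+mp/\lambda)$. Consequently,

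$$\frac1q\sum_{l\le q}\mathrm{KL}_{il}\lesssim c_1\Big(1+\frac{mp}\lambda\Big)\Big(1\wedge\frac\lambda{mp}\Big)+c_1\lesssim c_1 .$$

For small $c_1$, the average total variation distance between neighboring laws is thus at most $1/2$. We now apply Assouad's argument, summing the two-point testing bounds over the entries. Every sign estimator $\hat X$ makes at least $n'q/4$ errors in expectation. At most $n'q/8$ of this expectation comes from $\Omega^c$, so

$$\mathbb E\big[\|\hat X-X\|_{\rm F}^2\,\mathbb 1_\Omega\big]\ge n'q/2. \tag{10}$$

**From signs to subspaces.** Rescale the columns of $F$ so that its anchor part is orthonormal. Call the result $F_X$, and let $P_X$ project onto its range. If $\|X\|\le C\sqrt n$, then $\|F_X\|\lesssim1$.

Let $O$ be the transpose of the anchor part of $F_X$, padded with zeros. Then $OF_X=I$ for every $X$, and

$$F_X-F_{X'}=(I-F_{X'}O)(P_X-P_{X'})F_X .$$

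So if $\|X\|,\|X'\|\le C\sqrt n$, then in either norm

$$\|P_X-P_{X'}\|^2\gtrsim\frac{\tau^2}{2b\kappa^2}\|X-X'\|^2=\frac{c_1\alpha}{4n}\|X-X'\|^2 .$$

Given $\hat P$, choose $\hat X$ with $\|\hat X\|\le C\sqrt n$ so that $P_{\hat X}$ is closest to $\hat P$ in the norm under consideration. The triangle inequality and (10) show that the risk is at least $c\,q\alpha$. When $q=1$, the two norms of $\hat X-X$ coincide. This proves both bounds for $r\ge2$.

**Rank one.** Use $\lceil n/2\rceil$ anchors. Put $m'=\lceil16\lambda/(np^2)\rceil\le m$ and $\tau^2=c_1(1\wedge(m'p)^{-1})$. For a uniform sign vector $x$, let $M$ have $m'$ columns equal to $\frac p2\binom{\mathbf 1}{\mathbf 1+\tau x}$ and all other columns zero. Then $\sigma_1(M)^2\ge nm'p^2/16\ge\lambda$.

By (8), flipping one sign gives divergence at most $16c_1$. The same testing argument and reduction give risk at least $c\tau^2$. Since $m'p\le1+16\lambda/(np)$, we have $\tau^2\gtrsim1\wedge(np/\lambda)$.

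### Part (b)

**Lemma 4.** *For every $\delta\in(0,1/12)$ there are finitely supported laws $\nu_0,\nu_1$ on $[0,1]^3$ with the following properties. They lie in distinct planes through the origin. They give the same expectation to $\prod_{i\in S}x_i$ for every $S\subseteq\{1,2,3\}$. Under each law, $\sigma_2(\mathbb Exx^\top)>2/3-\delta/4$.*

*Proof.* The law with mass $1/3$ at $(1,1,0)$ and mass $2/3$ at $(0,0,1)$ has $\sigma_2(\mathbb Exx^\top)=2/3$. Move the two points slightly into $(0,1)^3$, so that they span a plane $L=\{w^\top x=0\}$ with all $w_i\ne0$.

A multilinear polynomial that vanishes on an open subset of $L$ is divisible by $w^\top x$. Comparing degrees in each variable shows that the quotient is constant. Hence the seven multilinear monomials other than $x_3$, including the constant $1$, are linearly independent on $L\cap(0,1)^3$. Choose seven points there at which their evaluation matrix is invertible. Mixing in these points with small positive weights defines $\nu_0$. Let $\mu\in L$ be its mean.

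Rotate all support points by a small nonzero angle about the line spanned by $\mu$. They now lie in a plane $L'\ne L$ that contains $\mu$. The evaluation matrix remains invertible, so a small change in the seven weights restores the seven moments, including the total mass. For a small angle, the weights stay positive, the points stay in the cube, and the singular value bound persists. This defines $\nu_1$.

The mean of $\nu_1$ lies in $L'$ and agrees with $\mu$ in its first two coordinates. The normal of $L'$ has a nonzero third coordinate, so the two means agree. ∎

Let $m_2=\lfloor\delta m/2\rfloor$. Take $M$ block diagonal, with a $3\times(m-m_2)$ block $M_1$ and an $(n-3)\times m_2$ block $M_2$. Under hypothesis $i\in\{0,1\}$, the columns of $M_1/p$ are i.i.d. with law $\nu_i$.

The block $M_2$ is fixed. It has entries in $[0,p]$, rank $r-2$, and nonzero singular values at least $\sigma_*$. For $r=2$ take it to be zero, and for $r=3$ take all entries equal to $p$. For $r\ge4$, use a suitable realization of (9) with $\tau=0$. That construction needs only $r\le c\min(n-3,m_2)$ and $r\lambda\le(n-3)m_2p^2/256$, and both hold for small $c_\delta$.

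Given a column $px$ of $M_1$, the probability of each outcome of its three edges is a multilinear polynomial in $x$. So $A$ has exactly the same law under the two hypotheses.

By the law of large numbers, with probability tending to one as $m\to\infty$,

$$\sigma_2(M_1)^2\ge(2/3-\delta/2)(m-m_2)p^2\ge(2/3-\delta)D\ge\lambda .$$

On this event $M\in\Theta$, and $P_M$ equals one of two fixed projections, according to the hypothesis. Their distance $a_\delta>0$ depends only on $\delta$. Since $m\ge2/c_\delta$, a small $c_\delta$ makes the exceptional probability at most $a_\delta^2/8$. The average loss over the two hypotheses, restricted to this event, is then at least $a_\delta^2/4-a_\delta^2/8$.

### Part (c)

Put $k=r-1$ and $\theta=1-\delta$. For $l\le k$, let $f_l\in\mathbb R^n$ be supported on rows $2l-1$ and $2l$. There it equals $(1,-\theta)$ or $(\theta,-1)$, according to an independent fair bit $\omega_l$. With $Z$ as before, set

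$$M=\frac p2\,(\mathbf 1,f_1,\dots,f_k)\,(\mathbf 1,Z)^\top\in[0,p]^{n\times m}.$$

Given $\omega$, the pairs $(A_{2l-1,j},A_{2l,j})$ and the remaining entries of $A$ are independent. Each pair has means $p/2$ and product moment $p^2(1-\theta)/4$, for either value of $\omega_l$. Thus $A$ is independent of $\omega$.

For $a\in\mathbb R$ and $y\in\mathbb R^k$, we have $|\langle\mathbf 1,\sum_ly_lf_l\rangle|\le\sqrt k\,|y|$. For small $c_\delta$, it follows that

$$\Big|a\mathbf 1+\sum_ly_lf_l\Big|^2\ge\frac n2a^2+\Big(1+\theta^2-\frac{2k}n\Big)|y|^2\ge(2-3\delta)(a^2+|y|^2).$$

Let $\Omega=\{\sigma_r(\mathbf 1,Z)^2\ge(1-\delta/2)m\}$. On this event $\sigma_r(M)^2\ge(1/2-\delta)D\ge\lambda$. Its probability can be made arbitrarily close to one by decreasing $c_\delta$.

Let $P_\omega$ project onto the span of the $f_l$. It consists of $k$ blocks, each uniform on two distinct matrices that depend only on $\delta$. Since $\hat P$ is independent of $\omega$, we have $\mathbb E\|\hat P-P_\omega\|_{\rm F}^2\ge b_\delta k$ for some $b_\delta>0$. On $\Omega$ we have $\|P_M-P_\omega\|_{\rm F}=1$. Therefore

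$$\mathcal R_{\rm F}\ge\tfrac12\big(b_\delta k-2r\,\mathbb P(\Omega^c)\big)-1\ge b_\delta k/4-1 .$$

This proves the claim for $k\ge8/b_\delta$. For smaller $k$, it follows from part (b) after decreasing $c_\delta$. ∎
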